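\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{datainput}{Data Input}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{A Quantum Universal Portfolio Algorithm with Polylogarithmically Many Queries per Day in Bounded Oblivious Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal portfolio selection asks for a trading strategy on $n$ assets whose log-wealth after $T$ days is within $O(n\log T)$ of that of the best constant rebalanced portfolio. In this work, we give a quantum algorithm that achieves this regret with only $\mathrm{polylog}(nT)$ expected queries to individual prices per day. We assume that the market is fixed in advance and that the price relatives lie in $[r_{\min},1]$ for a constant $r_{\min}>0$. On every such market, the expected log-wealth is at most $\eps n$ below that of Cover's universal portfolio, for any constant $\eps>0$, and only the current day's oracle is queried. With past oracles and quantum random-access memory and gates, the expected amortized run time per day is also polylogarithmic once $T$ exceeds a fixed polynomial in $n$. In contrast, for $r_{\min}=1/2$ and $T$ at least a large multiple of $n^2\log n$, a classical algorithm with regret $O(n\log T)$ needs $\Omega(n/\log T)$ queries per day on average. This holds even if a query may return any one-bit function of a day's prices. At sufficiently long polynomial horizons, the quantum advantage per day is therefore exponential in $\log n$.
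\end{abstract}

\section{Introduction}
\subsection{Online optimization}
In online optimization, a learner commits to a decision in each round and only then gains access to that round's payoff function. Its regret is the amount by which it falls behind the best fixed decision. After $T$ rounds, the regret is typically of order $\sqrt T$ for linear payoffs, while exp-concave payoffs allow regret logarithmic in $T$ \cite{HAK}. The logarithmic rate leaves little room for estimation error. If a classical learner saves work by inspecting only a fraction $p$ of its input, its regret generally grows by a factor of about $1/p$.

\subsection{Portfolio optimization}
Cover's universal portfolio \cite{Cover,CO} has regret at most $(n-1)\log(T+1)$ for $n$ assets. The multiplicative update of Helmbold \textit{et al.} \cite{HSSW} takes only $O(n)$ time per day, but its regret is $O(\sqrt{T\log n}/r_{\min})$, where $r_{\min}$ bounds the normalized price relatives from below. Both algorithms read all $n$ prices every day.

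Lim and Rebentrost \cite{LR} asked what can be gained when prices can be queried in superposition. Their quantum version of the multiplicative update keeps the $\sqrt T$ regret and spends about $T^2\sqrt n$ time per day. This leaves two questions. Can a quantum investor have logarithmic regret without reading most prices? And can the saving in $n$ be more than quadratic?

\subsection{Our work}
We answer both questions positively for markets that are fixed in advance and have constant $r_{\min}$. We first give a classical version of Cover's algorithm, Algorithm~\ref{alg1}, which needs only a sparse sample of the days and noisy running sums of gradients (Theorem~\ref{thm:conv}). We then obtain these sums with polylogarithmically many quantum queries per day in Algorithm~\ref{alg2} (Theorem~\ref{thm:main}). Next, we bring the amortized run time down to the same order at long horizons (Theorem~\ref{thm:time}). Lastly, we prove a classical lower bound (Theorem~\ref{thm:lower}) and show that the dependence on $r_{\min}$ cannot be removed (Theorem~\ref{thm:rmin}). Table~\ref{tab} collects the results.

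\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Regret & Queries per day & Total run time\\\hline
Multiplicative update \cite{HSSW} & $O(\sqrt{T\log n})$ & $n$ & $O(Tn)$\\\hline
Universal portfolio \cite{CO,KV} & $O(n\log T)$ & $n$ & $\mathrm{poly}(n,T)$\\\hline
Lim and Rebentrost \cite{LR} & $O(\sqrt{T\log n})$ & $\tilde O(T^2\sqrt n)$ & $\tilde O(T^3\sqrt n)$\\\hline
Theorem~\ref{thm:main} & $(n-1)\log(T+1)+\eps n$ & $\tilde O(1)$ & not optimized\\\hline
Theorem~\ref{thm:time} & $(n-1)\log(T+1)+\eps n$ & $\tilde O(1+n^cT^{-1/3})$ & $\tilde O(T+n^cT^{2/3})$\\\hline
Any classical algorithm & $O(n\log T)$ & $\Omega(n/\log T)$ & $\Omega(Tn/\log T)$\\\hline
\end{tabular}
\caption{Results for constant $r_{\min}$ and $\eps$. Our bounds hold in expectation, for markets fixed in advance. Theorem~\ref{thm:time} uses past oracles and random-access operations, and $c$ is an absolute constant. The last row is for $r_{\min}=1/2$ and $T$ at least a large multiple of $n^2\log n$. The last two rows count queries on average over the days.}\label{tab}
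\end{table}

The main idea is to split each day's log-return into a tangent and a convex remainder. The tangents are summed as phases in a quantum register that is kept from one day to the next. One pass of $\tilde O(1)$ queries per day gives all $n$ coordinates of the sum, each with an error of about $n$. The law of this error does not depend on the market, so the error acts as a random change of Cover's prior. The remainder is estimated by reading a fraction $\tilde O(1/n)$ of the days in full.

The difficulty is the point of tangency. It has to be close to the investor's portfolio, or the sampled remainder is too noisy. It also has to be independent of the measurement error, which the investor's portfolio is not. We therefore run a chain of logarithmically many investors, each taking tangents at the portfolio of the preceding one. Every link halves the gap to Cover's log-wealth, up to a small additive term.

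\subsection{Related work}
Efficient classical algorithms with regret $O(n\log T)$ are given in References~\cite{KV,JOG,JSS}. They do not need a bound $r_{\min}$, and they read all prices. The quantum Hedge algorithm \cite{Hedge}, like Reference~\cite{LR}, saves a factor $\sqrt n$. He \textit{et al.} \cite{He1,He2} obtain low regret with $O(1)$ quantum queries per round, but their oracle evaluates the whole payoff function accurately at any point. Ours returns a single price. Exponential quantum advantages are known for communication in regression and distributed learning \cite{MS,Gilboa} and for space in processing classical data streams \cite{Zhao}. We are not aware of an earlier algorithm with logarithmic portfolio regret and $o(n)$ price queries per day.

Several of our tools are borrowed. Reading a vector from phases goes back to Jordan \cite{Jordan} and was developed in References~\cite{GAW,CHJ}. Random offsets in phase estimation appear in Reference~\cite{ACGN}. Dyadic running sums come from differential privacy \cite{DNPR}, and Agarwal and Singh \cite{AS} pad them so that the noise has a fixed law. The split into tangent and remainder is a control variate \cite{JZ}, the chain is a form of online boosting \cite{BHKL}, and our choice of days follows online row sampling \cite{CMP}. Acceptance tests with noisy energies were studied in Reference~\cite{CD}. The classical lower bound adapts the information arguments of References~\cite{HOW,ACST}.

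\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\Delta$ for the set of probability vectors in $\mathbb R^n$. Integrals over $\Delta$ use the uniform probability measure. Subscripts denote days, and $v(i)$ is the $i$-th entry of a vector $v$. Logarithms are natural, and $\Ent(w)=-\sum_i w(i)\log w(i)$. Throughout, $n,T\ge2$, $\eps\in(0,1]$, and
\[
\kappa=1/r_{\min},\qquad L=\log(2nT\kappa/\eps).
\]
The notation $\tilde O$ hides factors polynomial in $\kappa$, $L$ and $1/\eps$. A quantity is \emph{negligible} if it is at most $e^{-aL}$, where the constant $a$ can be made as large as we need by increasing the constants in parameters of size $O(L)$. We only add up $e^{O(L)}$ such terms, with an exponent independent of $a$, so these sums are also negligible. The cited facts that we need are stated in Appendix~\ref{app}.

\subsection{The computational model}
We use the price oracles of Reference~\cite{LR}.
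\begin{datainput}[Daily price oracles]\label{input}
At the end of day $t$, the unitary $U_t\ket i\ket 0=\ket i\ket{\rho_t(i)}$ becomes available. One application of $U_t$ or its inverse is one query. The day to which a query refers is chosen classically.
\end{datainput}
The investor may keep a quantum state between days. As in Reference~\cite{LR}, arithmetic on real numbers has unit cost.

Only in Section~\ref{sec:time} do we assume two further unit-cost operations. The first reads a classically written table at an address in superposition (QRAM). The second is a random-access gate \cite{Amb}, which swaps a cell of a quantum array with a work register, again at an address in superposition.

\section{The online portfolio optimization framework}
At the start of day $t\in[T]$, the investor chooses a portfolio $w_t\in\Delta$. At the end of the day, the wealth is multiplied by $w_t\cdot\rho_t$, where $\rho_t$ is the vector of price relatives. The log-wealth and the regret are
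\[
LW=\sum_{t=1}^T\log(w_t\cdot\rho_t),\qquad \mathrm{Reg}=\max_{w\in\Delta}\sum_{t=1}^T\log(w\cdot\rho_t)-\E[LW].
\]
Reference~\cite{LR} divides these quantities by $T$; we do not.
\begin{assumption}[Bounded market]\label{a1}
All price relatives lie in $[r_{\min},1]$, for a known $r_{\min}>0$.
\end{assumption}
\begin{assumption}[Oblivious market]\label{a2}
The sequence $\rho_1,\dots,\rho_T$ is fixed before trading starts. It may depend on the algorithm, but not on its coins or measurement outcomes.
\end{assumption}

\subsection{Cover's algorithm}
On day $t$, the universal portfolio is the mean of the density proportional to $\prod_{s<t}(w\cdot\rho_s)$ on $\Delta$.
\begin{theorem}[\cite{Cover,CO}]\label{thm:cover}
The log-wealth of the universal portfolio is
\[
LW_{\rm UP}=\log\int_\Delta\prod_{t=1}^T(w\cdot\rho_t)\,dw\ \ge\ \max_{w\in\Delta}\sum_{t=1}^T\log(w\cdot\rho_t)-(n-1)\log(T+1).
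\]
\end{theorem}

\subsection{Sampling-based universal portfolio algorithm}
Fix the parameters
\[
\mu=\frac{\eps n}{5L},\qquad K=\Big\lceil\frac{45\kappa^5L}{\eps}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{5T\kappa}{\eps}\Big\rceil,\qquad\beta=\frac{\eps}{10T\kappa}.
\]
We first decide which days are \emph{kept}, that is, stored in full. Starting from $H_1=\mu I$, define
\begin{equation}\label{eq:keep}
\lambda_t=\rho_t^{\top}H_t^{-1}\rho_t,\quad \tau_t=\min\{1,1/\mu,\lambda_t\},\quad p_t=\min\{1,K\tau_t\},\quad H_{t+1}=H_t+\frac{b_t}{p_t}\rho_t\rho_t^{\top}.
\end{equation}
Here the bit $b_t$ equals $1$ with probability $p_t$, using a fresh coin, and day $t$ is kept if $b_t=1$.

Note that $p_t\le\bar p:=\min\{1,K/\mu\}$. To draw $b_t$, we read all of $\rho_t$ with probability $\bar p$, and if we have done so, keep it with probability $p_t/\bar p$. This costs $n\bar p=O(\kappa^5L^2/\eps^2)$ queries in expectation.

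\begin{lem}\label{lem:keep}
We have $\E\tr H_{T+1}\le n(\mu+T)$ and $\E\sum_t\tau_t\le3nL$. The number of kept days is at most $2Kn\log(\tr H_{T+1}/(n\mu))$.
\end{lem}
\begin{proof}
The trace bound follows from $\E[b_t/p_t]=1$ and $\|\rho_t\|_2^2\le n$. On day $t$, the quantity $\log\det H_t$ increases by $\log(1+b_t\lambda_t/p_t)$. The conditional expectation of this increase is
\[
p_t\log(1+\lambda_t/p_t)\ge\min\{p_t,\lambda_t\}\log2\ge\tau_t\log 2.
\]
By the arithmetic--geometric mean inequality, the total increase is at most $n\log(\tr H_{T+1}/(n\mu))$. By Jensen's inequality, its expectation is at most $n\log(1+T/\mu)\le2nL$. This gives the second claim. For the third, every kept day contributes at least $\log(1+1/K)\ge1/(2K)$.
\end{proof}

For $u,y\in[r_{\min},1]$, let $\phi_y(u)=u/y-1-\log(u/y)\ge0$. Given an \emph{anchor} $z_t\in\Delta$, put $y_t=z_t\cdot\rho_t$ and $g_t=\rho_t/y_t$, and define
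\begin{equation}\label{eq:est}
\hat\ell_t(w)=g_t\cdot w-1-\frac{b_t}{p_t}\phi_{y_t}(w\cdot\rho_t)
=\log\frac{w\cdot\rho_t}{y_t}+\Big(1-\frac{b_t}{p_t}\Big)\phi_{y_t}(w\cdot\rho_t).
\end{equation}
The first expression shows that $\hat\ell_t$ is concave, and linear if day $t$ is not kept. The second shows that it is an unbiased estimate of the log-return of $w$ relative to the anchor.

The algorithm has $J$ \emph{stages}. Stage $j$ produces portfolios $w^j_t$ and uses the anchors $z_t=w_t^{j-1}$. We drop the index $j$ when it is clear. Each stage works with
\begin{equation}\label{eq:post}
G_t(w)=\mu\Ent(w)+\sum_{s<t}\hat\ell_s(w),\qquad \pi_t(w)\propto\exp\big(G_t(w)+\xi_t\cdot w\big),
\end{equation}
where $\xi_t\in\mathbb R^n$ is an error vector. The density $\pi_t$ can be computed from the kept days, their anchors, and the single vector $\xi_t+\sum_{s<t}g_s$.

\begin{algorithm}
\caption{Sampling-based Universal Portfolio Algorithm}\label{alg1}
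\begin{algorithmic}[1]
\Require $n$, $T$, $r_{\min}$, $\eps$.
\For{$t=1$ to $T$}
\State $w_t^0\gets(1/n,\dots,1/n)$.
\For{$j=1$ to $J$}
\State $x_t^j\gets$ the average of $K$ samples from the density $\pi_t^j$ in Eq.~\eqref{eq:post}.
\State $w_t^j\gets(w_t^{j-1}+x_t^j)/2$.
\EndFor
\State Invest according to $w_t^J$.
\State After the market closes, draw $b_t$ as in Eq.~\eqref{eq:keep}. If $b_t=1$, store $\rho_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence theorem for erroneous updates}
We now specify the errors that Algorithm~\ref{alg1} tolerates. They may be arbitrarily correlated across days.

\begin{defn}[Admissible errors]\label{def}
Each stage has its own source of randomness. These $J$ sources and the coins for the bits $b_t$ are mutually independent. On day $t$, stage $j$ depends only on the earlier prices, on $b_1,\dots,b_{t-1}$, and on the sources of stages $1,\dots,j$. Moreover:
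\begin{enumerate}
\item[(i)] The vector $\xi_t^j$ depends only on source $j$. Its law $\nu$ is the same for all $t$, has mean zero, and satisfies $\E\max_i\xi(i)\le\eps n/5$.
\item[(ii)] Let $\mathcal F_t^j$ consist of $b_1,\dots,b_{t-1}$, the anchors $z_1,\dots,z_t$, and $\xi_t^j$. Up to total variation distance $\beta$ in their joint law with $\mathcal F_t^j$, the $K$ samples of day $t$ are independent draws from $\pi_t^j$ given $\mathcal F_t^j$.
\end{enumerate}
\end{defn}

We need a bound on the spread of $\pi_t$. For $w$ in the relative interior of $\Delta$, the Cauchy--Schwarz inequality and $w\cdot\rho_s\le1$ give
\[
-v^{\top}\nabla^2G_t(w)v=\mu\sum_i\frac{v(i)^2}{w(i)}+\sum_{s<t}\frac{b_s}{p_s}\frac{(v\cdot\rho_s)^2}{(w\cdot\rho_s)^2}\ge\max\{\mu\|v\|_1^2,\ v^{\top}H_tv\}.
\]
Hence $(v\cdot\rho_t)^2\le-\min\{1/\mu,\lambda_t\}\,v^{\top}\nabla^2G_t(w)v$. This remains true if a smooth concave function is added to $G_t$.

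Write $u=w\cdot\rho_t$. By the Brascamp--Lieb inequality (Fact~\ref{BL}), every density $\pi'\propto\pi_te^{F}$ with $F$ smooth and concave satisfies
\begin{equation}\label{eq:BL}
\Var_{\pi'}f(u)\le\min\{1/\mu,\lambda_t\}\,\E_{\pi'}[f'(u)^2],\qquad\text{and in particular}\qquad \Var_{\pi'}u\le\tau_t.
\end{equation}

The next lemma shows that sampling the remainder is cheap when the anchor is accurate.

\begin{lem}\label{lem:step}
Let $\bar u_t=\E_{\pi_t}[w\cdot\rho_t]$. Conditioned on $\mathcal F_t^j$,
\[
\E_{b_t}\log\E_{\pi_t}e^{\hat\ell_t(w)}\le\log\frac{\bar u_t}{y_t}+\frac{\kappa^4}{K}\big((\bar u_t-y_t)^2+2\kappa\tau_t\big).
\]
\end{lem}
\begin{proof}
We drop the index $t$ and write $\phi=\phi_y$. If $p=1$, the left side equals $\log(\bar u/y)$. So assume that $p=K\tau<1$, in which case $\tau=\min\{1/\mu,\lambda\}$.

On $[r_{\min},1]$ we have $0<\phi''\le\kappa^2$, and $\phi(y)=\phi'(y)=0$. Integrating from $y$ gives
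\[
\phi'(u)^2\le2\kappa^2\phi(u),\qquad\phi(u)\le\kappa^2(u-y)^2/2.
\]
For $\theta\le1$, define
\[
\Lambda(\theta)=\log\E_\pi\exp\big(\log(u/y)+\theta\phi(u)\big),
\]
and let $\pi^\theta$ be the corresponding tilted density. The exponent equals $(1-\theta)\log(u/y)+\theta(u/y-1)$, which is concave in $w$. Eq.~\eqref{eq:BL} and the convexity of $\Lambda$ therefore give
\[
\Lambda''(\theta)=\Var_{\pi^\theta}\phi(u)\le2\kappa^2\tau\,\E_{\pi^\theta}\phi(u)=2\kappa^2\tau\Lambda'(\theta)\le2\kappa^2\tau\Lambda'(1).
\]
By Eq.~\eqref{eq:est}, we must bound $\E\Lambda(\theta)$ for the random value $\theta=1-b/p$. It satisfies $\E\theta=0$ and $\E\theta^2\le1/p$. Taylor's theorem at $0$ yields
\[
\E\Lambda(\theta)\le\log\frac{\bar u}{y}+\frac{\kappa^2\tau}{p}\Lambda'(1)\le\log\frac{\bar u}{y}+\frac{\kappa^4}{2K}\E_{\pi^1}(u-y)^2.
\]
Finally, $\pi^1\propto\pi e^{u/y}$. Along the family $\pi e^{au}$, $0\le a\le1/y$, the derivative of the mean of $u$ is its variance, which is at most $\tau$. Thus the mean moves by at most $\min\{1,\kappa\tau\}\le\sqrt{\kappa\tau}$. It follows that
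\[
\E_{\pi^1}(u-y)^2\le\tau+2(\bar u-y)^2+2\kappa\tau,
\]
which proves the lemma.
\end{proof}

\begin{theorem}[Convergence for erroneous updates]\label{thm:conv}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg1} with admissible errors satisfies $\E[LW]\ge LW_{\rm UP}-\frac45\eps n$.
\end{theorem}
\begin{proof}
Fix a stage $j$. Let $\xi\sim\nu$ be independent of everything else, and set
\[
\Phi_t=\E\log\int_\Delta\exp(G_t(w)+\xi\cdot w)\,dw.
\]
The pair $(G_t,G_{t+1})$ is determined by the bits $b_s$ and the stages before $j$. It is therefore independent of $\xi_t$, and we may use $\xi_t$ in place of $\xi$ in both $\Phi_t$ and $\Phi_{t+1}$. This gives
\[
\Phi_{t+1}-\Phi_t=\E\log\E_{\pi_t}e^{\hat\ell_t(w)}.
\]
At the start, $\Phi_1\le\mu\log n+\E\max_i\xi(i)\le2\eps n/5$. At the end, we apply Jensen's inequality to the convex functional $G\mapsto\log\int e^G$. Since the estimates in Eq.~\eqref{eq:est} are unbiased, $\E\xi=0$ and $\Ent\ge0$, we obtain
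\[
\Phi_{T+1}\ge LW_{\rm UP}-\E\sum_t\log y_t.
\]
Put $V=\E\sum_t(\bar u_t-y_t)^2$. Summing Lemma~\ref{lem:step} over $t$ and using Lemma~\ref{lem:keep},
\begin{equation}\label{eq:stage}
LW_{\rm UP}-\E\sum_t\log\bar u_t\le\frac{2\eps n}5+\frac{\kappa^4}{K}V+\frac{6\kappa^5nL}{K}.
\end{equation}

The averaging step now removes the term $V$. With exact samples, $x_t^j\cdot\rho_t$ has conditional mean $\bar u_t$ and variance at most $\tau_t/K$. The second derivative of $\log$ lies in $[-\kappa^2,-1]$ on $[r_{\min},1]$, and the range of $\log$ there has length at most $\kappa$. Hence
\begin{align*}
\E\log(w_t^j\cdot\rho_t)&\ge\E\Big[\log\frac{\bar u_t+y_t}2-\frac{\kappa^2\tau_t}{8K}\Big]-\beta\kappa\\
&\ge\E\Big[\frac{\log\bar u_t+\log y_t}{2}+\frac{(\bar u_t-y_t)^2}8-\frac{\kappa^2\tau_t}{8K}\Big]-\beta\kappa.
\end{align*}
Let $\Gamma_j=LW_{\rm UP}-\E\sum_t\log(w_t^j\cdot\rho_t)$, and recall that $y_t=w_t^{j-1}\cdot\rho_t$. Combining the last display with Eq.~\eqref{eq:stage},
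\[
\Gamma_j\le\frac{\Gamma_{j-1}}2+\frac12\Big(\frac{2\eps n}5+\frac{9\kappa^5nL}{K}+2\beta\kappa T\Big)+\Big(\frac{\kappa^4}{2K}-\frac18\Big)V
\le\frac{\Gamma_{j-1}}2+\frac12\cdot\frac{3\eps n+\eps}5.
\]
Since $\Gamma_0\le T\kappa$, we conclude that $\Gamma_J\le2^{-J}T\kappa+(3\eps n+\eps)/5\le4\eps n/5$.
\end{proof}

\subsection{The quantum universal portfolio algorithm}
It remains to obtain $\sum_{s<t}g_s$ with an admissible error. The following two lemmas allow a matrix $A\in\mathbb R^{d\times n}$, $d\le n$, whose rows have $\ell_1$-norm at most $2$. In this section $A$ is the identity. Let $\sigma\ge e^{-O(L)}$ be a target accuracy. Let $M=e^{O(L)}$ be a sufficiently large power of two, with $\sigma M>8\kappa T$, and let $N=O(L)$ be a sufficiently large odd integer, with $N\ge8\log(nM)$.

\begin{lem}[Phase step]\label{lem:phase}
Given the anchor $z_t$, the unitary
\[
\ket X\mapsto\exp\big(2\pi\mathrm i\,X\cdot Ag_t/(\sigma M)\big)\ket X,\qquad X\in\{0,\dots,M-1\}^d,
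\]
can be implemented with negligible error using $O(\kappa L(\kappa d/\sigma+L))$ queries to $U_t$.
\end{lem}
\begin{proof}
Consider the following randomized procedure on input $X$. Draw $k\in[d]$ uniformly. Draw $i$ with probability $|A_{ki}|/2$, and with the remaining probability output $0$. Draw $i_1,\dots,i_m$ independently from $z_t$, and output
\[
Y=\frac{4\pi d}{\sigma M}\,X(k)\operatorname{sgn}(A_{ki})\,\rho_t(i)\sum_{a=0}^m\prod_{l=1}^a\big(1-\rho_t(i_l)\big).
\]
The sum is at most $\kappa$, so $|Y|\le B:=4\pi\kappa d/\sigma$. The expectation of the sum is $(1-(1-y_t)^{m+1})/y_t$. Thus $\E Y$ differs from the required phase by at most $Be^{-m/\kappa}$, which is negligible for some $m=O(\kappa L)$.

Run the procedure reversibly, in superposition over its coins. Rotate a flag qubit so that $\ket0$ has amplitude $Y/B$, and then undo the procedure and the preparation of the coins. The resulting unitary makes $2(m+1)$ queries. Its block with all ancillas in $\ket0$ is the diagonal matrix with entries $\E Y/B$. Fact~\ref{ham} completes the proof.
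\end{proof}

\begin{lem}[Sum over an interval]\label{lem:sum}
Let $\mathcal I$ be an interval of days, with $A$ chosen before it begins. There is a procedure that makes $O(\kappa L^2(\kappa d/\sigma+L))$ queries to $U_t$ on each day $t\in\mathcal I$ and, up to negligible total variation distance, outputs
\[
A\sum_{t\in\mathcal I}g_t+e
\]
at the end of $\mathcal I$. The error $e$ is independent of the market, of the anchors, and of all other randomness. Its law is symmetric and depends only on $\sigma,d,M,N$. It satisfies $\|e\|_\infty\le\sigma M/2$ and $\E\|e\|_\infty\le3\sigma$, and $\|e\|_\infty\le2\sigma$ except with negligible probability.
\end{lem}
\begin{proof}
Prepare the uniform superposition over $X$, and apply Lemma~\ref{lem:phase} on every day of $\mathcal I$. With exact phases, the final state is a product over the $d$ coordinates. If $S$ denotes a coordinate of the required sum, the corresponding factor is $M^{-1/2}\sum_xe^{2\pi\mathrm ixS/(\sigma M)}\ket x$.

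Draw $\alpha\in[0,1)$ uniformly, apply $\ket x\mapsto e^{-2\pi\mathrm ix\alpha/M}\ket x$, and measure in the Fourier basis to obtain $k$. Then $k+\alpha$ has density $F(\,\cdot-S/\sigma)$ on $[0,M)$, where
\[
F(v)=\frac{\sin^2(\pi v)}{M^2\sin^2(\pi v/M)}.
\]
The function $F$ is even and $M$-periodic. So the representative $v\in[-M/2,M/2)$ of $k+\alpha-S/\sigma$ modulo $M$ has density $F$, \emph{whatever the value of $S$}. Since $F(v)\le1/(4v^2)$ on this interval, $\Pr[|v|>a]\le1/(2a)$.

Report the representative of $\sigma(k+\alpha)$ modulo $\sigma M$ in $[-\sigma M/2,\sigma M/2)$. As $|S|\le2\kappa T<\sigma M/4$, the reported value equals $S+\sigma v$ unless $|v|>M/4$. That event has negligible probability.

Run $N$ copies in parallel and take coordinatewise medians. Each coordinate of $e$ is then $\sigma$ times the median of $N$ independent draws from $F$. Since $\Pr[|v|>2]\le1/4$, Hoeffding's inequality gives $\Pr[\|e\|_\infty>2\sigma]\le ne^{-N/8}$. Hence $\E\|e\|_\infty\le2\sigma+ne^{-N/8}\sigma M/2\le3\sigma$. Using approximate phases changes the output distribution by a negligible amount.
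\end{proof}

A \emph{dyadic block} is a subset of $[T]$ of the form $\{a2^k+1,\dots,(a+1)2^k\}$. Put $h=\lfloor\log_2T\rfloor+1\le2L$. Every day lies in at most $h$ dyadic blocks. The binary expansion of $t-1$ partitions $[t-1]$ into at most $h$ dyadic blocks.

\begin{algorithm}
\caption{Quantum Universal Portfolio Algorithm}\label{alg2}
\begin{algorithmic}[1]
\Require $n$, $T$, $r_{\min}$, $\eps$.
\State For each stage and each dyadic block, use one instance of Lemma~\ref{lem:sum} with $A=I$ and $\sigma=\eps n/(30L)$.
\For{$t=1$ to $T$}
\For{$j=1$ to $J$}
\State Add up the outputs of stage $j$ for the blocks that partition $[t-1]$.
\State Add fresh copies of $e$ until there are exactly $h$ error terms.
\State Use the result as $\xi_t+\sum_{s<t}g_s$, and compute $w_t^j$ as in Algorithm~\ref{alg1}.
\EndFor
\State Invest according to $w_t^J$. After the market closes, receive $U_t$.
\State Apply the phase steps for all stages and all blocks that contain $t$.
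\State Measure the registers of the blocks that end on day $t$.
\State With probability $\bar p$, read $\rho_t$, and then keep it with probability $p_t/\bar p$.
\EndFor
\end{algorithmic}
\end{algorithm}

A fresh copy of $e$ is obtained by running Lemma~\ref{lem:sum} on an empty interval, which needs no queries.

\begin{theorem}[Quantum universal portfolio]\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg2} satisfies
\[
\E[LW]\ge LW_{\rm UP}-\eps n,\qquad\text{and hence}\qquad\mathrm{Reg}\le(n-1)\log(T+1)+\eps n.
\]
On day $t$ it queries only $U_t$, and the expected number of queries is $O(\kappa^5L^2/\eps^2+\kappa^2L^5/\eps)$.
\end{theorem}
\begin{proof}
Consider the ideal process in which every instance of Lemma~\ref{lem:sum} returns exactly its sum plus an independent error. We may generate these errors in advance, as part of the source of the corresponding stage. Each $\xi_t^j$ is then a sum of exactly $h$ independent copies of $e$. Its law does not depend on $t$, it has mean zero, and $\E\|\xi_t^j\|_\infty\le3h\sigma\le\eps n/5$. Sampling from $\pi_t^j$ needs no further queries. The errors are thus admissible, and Theorem~\ref{thm:conv} applies.

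The actual process is within negligible total variation distance of the ideal one, and $LW\in[-T\kappa,0]$. This costs less than $\eps n/10$. The regret bound follows from Theorem~\ref{thm:cover}.

On each day, at most $Jh=O(L^2)$ instances are active. Since $n/\sigma=30L/\eps$, each makes $O(\kappa^2L^3/\eps)$ queries. Reading the prices adds $n\bar p$ queries in expectation.
\end{proof}

\begin{corollary}[Communication]\label{cor:comm}
Suppose that each $\rho_t$ is held classically by a separate party, who is available only at the end of day $t$. Under Assumptions~\ref{a1} and~\ref{a2}, the investor can achieve the guarantee of Theorem~\ref{thm:main} by exchanging $\tilde O(1)$ qubits per day in expectation.
\end{corollary}
\begin{proof}
The party rounds the prices up to $O(L)$ bits, which changes the log-wealth of any sequence of portfolios by a negligible amount. A query is made by sending an $O(L)$-qubit register to the party and back.
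\end{proof}

\subsection{Polylogarithmic run time per day}\label{sec:time}
Algorithm~\ref{alg2} measures $n$ coordinates and samples from an $n$-dimensional density every day. At long horizons, the density changes slowly on most days, and this work can be shared.

Writing down a new portfolio takes $n$ steps, so we describe the output differently. Each $w_t^j$ is a convex combination of at most $JK+1$ stored vectors, and the algorithm outputs their addresses and weights. Every stored vector has a sampling table, built in $O(n)$ time \cite{Vose}. One can then read a weight of $w_t^j$, or sample an asset from it, in $\tilde O(1)$ time.

\begin{theorem}[Run time]\label{thm:time}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Suppose that QRAM and random-access gates are available and that past oracles may be queried. There is an absolute constant $c$ and a quantum algorithm with $\E[LW]\ge LW_{\rm UP}-\eps n$ and expected total run time $\tilde O(T+n^cT^{2/3})$. For $T\ge n^{3c}$, this is $\tilde O(1)$ per day.
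\end{theorem}
\begin{proof}
We give another implementation of Algorithm~\ref{alg1}. As before, we analyze the ideal process and discard events of negligible probability. The worst-case run time is $e^{O(L)}$, so these events affect neither expectation in the statement.

\emph{Keeping days.} If $\tr H_t$ exceeds a suitable threshold $e^{O(L)}$, we switch to the uniform portfolio for good. By Lemma~\ref{lem:keep} and Markov's inequality, this has negligible probability. Otherwise at most $\tilde O(n)$ days are kept, and the exponent in Eq.~\eqref{eq:post} is bounded by $e^{O(L)}$ in absolute value. By Fact~\ref{samp}, sampling from a known density $\pi_t$ with negligible error then takes $\tilde O(\mathrm{poly}(n))$ time.

We avoid computing $\lambda_t$ on every day that is read. Whenever $H_t$ changes, store $H_t^{-1}$ and $ZH_t^{-1/2}$, for a fresh $N\times n$ standard Gaussian matrix $Z$. By the chi-square tail bound,
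\[
\tilde\lambda_t=\tfrac2N\|ZH_t^{-1/2}\rho_t\|_2^2\in[\lambda_t,4\lambda_t]
\]
except with negligible probability. Thus $\tilde p_t=\min\{\bar p,K\tilde\lambda_t\}$ lies in $[p_t,4p_t]$. After reading a day, compute $\tilde p_t$ in $\tilde O(n)$ time and continue with probability $\tilde p_t/\bar p$. Only then compute $p_t$, and keep the day with probability $p_t/\tilde p_t$. The expected number of exact computations is at most $4K\,\E\sum_t\tau_t=\tilde O(n)$. The total cost of keeping days is $\tilde O(T+\mathrm{poly}(n))$.

\emph{Periods.} Let $D$ be a power of two with $T^{1/3}/2<D\le T^{1/3}$, and divide time into periods of $D$ days. Run the $n$-dimensional instances of Lemma~\ref{lem:sum} only for blocks of length at least $D$. On the first day $t_0$ of a period, each stage obtains $\pi_{t_0}$ as in Algorithm~\ref{alg2}. It sets $\xi_t=\xi_{t_0}$ throughout the period, so Definition~\ref{def}(i) still holds.

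Preparing and measuring these registers costs $\tilde O(nT/D)$ in total. A phase step takes $\tilde O(1)$ time: the procedure in Lemma~\ref{lem:phase} accesses only one cell $X(k)$, and its random indices come from the sampling tables.

Each stage starts the period in \emph{fast mode}. It switches to \emph{slow mode} for the rest of the period after a day is kept, or when its own alarm, defined below, is raised. In slow mode it reads all elapsed days of the period. It then knows $\pi_t$ and samples from it directly. In fast mode no day of the period has been kept, so
\[
\pi_t\propto\pi_{t_0}e^{f_t},\qquad f_t(w)=\sum_{t_0\le s<t}g_s\cdot w.
\]
Let $\bar f_t$ and $\varsigma_t$ be the mean and the standard deviation of $f_t$ under $\pi_{t_0}$.

\emph{Fast mode.} On day $t_0$, the stage draws independent points from $\pi_{t_0}$. They form $N$ \emph{alarm pairs} and $K$ \emph{groups} $(\omega_0,\omega_1,\dots,\omega_N)$. Put $\gamma=1/(12N)$. Let $(\omega,\omega')$ be an alarm pair, or a pair $(\omega_l,\omega_0)$ within a group. For each such pair, run Lemma~\ref{lem:sum} on the dyadic blocks inside the period, with $d=1$, $A=(\omega-\omega')^{\top}$ and $\sigma=\gamma/(4h)$. This takes $\tilde O(1)$ time per day, and on day $t$ it gives an estimate
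\[
f_t(\omega)-f_t(\omega')+\zeta.
\]
The errors $\zeta$ of different pairs are independent and identically distributed. They are independent of the points, and $|\zeta|\le\gamma/2$ except with negligible probability.

The alarm is raised if the estimate of some alarm pair exceeds $\gamma$ in absolute value. If it is not raised, each group returns one sample. For $l=1,\dots,N$, the group accepts $\omega_l$ with probability $\min\{1,e^{E_l-2}\}$, where $E_l$ is the estimate for $(\omega_l,\omega_0)$. It returns the first accepted point, or $\omega_0$ if there is none.

\emph{Correctness.} Condition on $\mathcal F_t^j$. This fixes $\pi_{t_0}$ and $f_t$. The points remain independent draws from $\pi_{t_0}$, because neither the anchors nor the kept days depend on the source of stage $j$.

For an alarm pair, $f_t(\omega)-f_t(\omega')$ is symmetric and log-concave, with standard deviation $\sqrt2\varsigma_t$. We apply Fact~\ref{tails}. If $\varsigma_t>6\gamma$, its absolute value exceeds $3\gamma/2$ with probability at least $1/2$. If $\varsigma_t\le\gamma/(4N)$, its absolute value exceeds $\gamma/2$ with probability at most $e^{1-N}$. So, except with negligible probability,
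\begin{equation}\label{eq:alarm}
\text{no alarm implies }\varsigma_t\le\frac1{2N},\qquad\text{and an alarm implies }\varsigma_t>\frac{\gamma}{4N}.
\end{equation}

Suppose that $\varsigma_t\le1/(2N)$, and let $\Omega=\{w:|f_t(w)-\bar f_t|\le1/2\}$. Fact~\ref{tails} gives $\pi_{t_0}(\Omega^c)\le e^{1-N}$ and $\E_{\pi_{t_0}}e^{2(f_t-\bar f_t)}=O(1)$. By the Cauchy--Schwarz inequality and $\E_{\pi_{t_0}}e^{f_t-\bar f_t}\ge1$, we also have $\pi_t(\Omega^c)=O(e^{-N/2})$.

Now condition on all points of a group lying in $\Omega$ and on all its errors satisfying $|\zeta|\le1$. This excludes a negligible event and preserves independence. Then $E_l\in[-2,2]$. Given $\omega_0$, the probability of accepting $\omega_l$, averaged over its error, is proportional to $e^{f_t(\omega_l)}$ and is at least $e^{-4}$. The first accepted point therefore has law $\pi_t(\,\cdot\mid\Omega)$, and some point is accepted except with probability $(1-e^{-4})^N$.

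The groups are independent of each other and of the alarm. Hence Definition~\ref{def}(ii) holds, and Theorem~\ref{thm:conv} gives the bound on $\E[LW]$.

\emph{Run time.} In fast mode, $H_s=H_{t_0}$ for $t_0\le s\le t$. Eq.~\eqref{eq:BL} then gives $\Var_{\pi_{t_0}}(w\cdot\rho_s)\le\tau_s$, and so
\[
\varsigma_t\le\kappa\sum_{t_0\le s<t}\sqrt{\tau_s}\le\kappa\Big(D\sum_{t_0\le s<t}\tau_s\Big)^{1/2}.
\]
By Eq.~\eqref{eq:alarm}, the sum of $\tau_s$ over a period with an alarm is $\Omega(1/(N^4\kappa^2D))$. By Lemma~\ref{lem:keep}, the expected number of periods that reach slow mode, for either reason, is $\tilde O(nD)$. Each of them costs $\tilde O(D\,\mathrm{poly}(n))$. Starting a period costs $\tilde O(\mathrm{poly}(n))$, and a day in fast mode costs $\tilde O(1)$. The total is
\[
\tilde O\big(T+\mathrm{poly}(n)(D^2+T/D)\big)=\tilde O(T+n^cT^{2/3}).\qedhere
\]
\end{proof}

\subsection{Lower bounds}
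We give the classical investor more power than price queries. It may adaptively request bits, each of which is an arbitrary function of the price vector of one elapsed day. Computation is free, and old days may be revisited. This covers the classical version of the setting in Corollary~\ref{cor:comm}. It also covers price queries, since the prices below take only two values.

\begin{theorem}[Classical lower bound]\label{thm:lower}
Let $d=\lfloor n/2\rfloor$. Suppose that a randomized classical algorithm requests at most $qT$ bits in expectation on every market with prices in $\{1/2,1\}$. Then on some such market, fixed in advance,
\[
\mathrm{Reg}\ge\min\Big\{\frac{T}{400d},\frac{d^2}{3584\,q}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\delta^2=\min\{1/(25d^2),\,d/(224qT)\}$. Draw $v\in\{\pm1\}^d$ uniformly. Given $v$, draw independent signs $X_t(k)$ with mean $\delta v(k)$. Assets $2k-1$ and $2k$ have prices $(3+X_t(k))/4$ and $(3-X_t(k))/4$. If $n$ is odd, duplicate one asset. The portfolios have returns $\frac34(1+\theta\cdot X_t/3)$, where $\theta$ ranges over the $\ell_1$ unit ball. We ignore the common factor $3/4$. By averaging, we may fix the coins of the algorithm, provided that its expected number of bits is also averaged over them.

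\emph{Information.} Let $\Pi$ be the complete sequence of answers, and let $P_v$ be the probability given $v$. A transcript $\Pi$ occurs exactly when $X_t\in R_t$ for all $t$, for certain sets $R_t=R_t(\Pi)$. Hence $P_v(\Pi)=\prod_tP_v(X_t\in R_t)$.

Let $v^k$ be $v$ with its $k$-th sign flipped, and put $s_k(X_t)=P_{v^k}(X_t)/P_v(X_t)-1$. Under $P_v$, the variables $s_1(X_t),\dots,s_d(X_t)$ are independent and have mean zero. They take the values $-2\delta/(1+\delta)\ge-1/3$ and $2\delta/(1-\delta)$. By Hoeffding's lemma, each is sub-Gaussian with variance proxy $\eta=4\delta^2/(1-\delta^2)^2$. Define $a_t(k)=\E_v[s_k(X_t)\mid X_t\in R_t]$. Then
\[
\frac{P_{v^k}(\Pi)}{P_v(\Pi)}=\prod_t(1+a_t(k)),\qquad\E_v\,a_t(k)=0.
\]
Since $-\log(1+a)\le-a+a^2$ for $a\ge-1/3$, the relative entropy between the laws of $\Pi$ satisfies
\[
\mathrm{KL}(P_v\|P_{v^k})\le\sum_t\E_v\,a_t(k)^2.
\]
For any vector $x$, Jensen's inequality gives
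\[
x\cdot a_t\le\log\E_v[e^{x\cdot s(X_t)}\mid X_t\in R_t]\le\eta\|x\|_2^2/2-\log P_v(X_t\in R_t).
\]
Taking $x=a_t/\eta$ and summing over $t$ yields $\sum_t\|a_t\|_2^2\le-2\eta\log P_v(\Pi)$. The transcripts form a prefix-free set, so their entropy is at most $\log 2$ times their expected length. As $2\eta\log2\le7\delta^2$,
\[
\sum_k\E\,\mathrm{KL}(P_v\|P_{v^k})\le7\delta^2qT\le d/32.
\]
Let $m_t$ be the posterior mean of $v$ before day $t$. Pinsker's inequality, the independence of the signs of $v$, and the convexity of relative entropy give
\[
\E\,m_t(k)^2\le2I(v(k);\Pi)\le2I\big(v(k);\Pi\mid(v(l))_{l\ne k}\big)\le\E\,\mathrm{KL}(P_v\|P_{v^k}).
\]
Therefore $\E\|m_t\|_2^2\le d/32$.

\emph{Regret.} For $|x|\le1/3$ we have $x-x^2\le\log(1+x)\le x-x^2/4$. Given the past, the expected log-return of the algorithm on day $t$ is thus at most
\[
\max_\theta\Big(\frac\delta3\,\theta\cdot m_t-\frac{1-\delta^2}{36}\|\theta\|_2^2\Big)\le2\delta^2\|m_t\|_2^2.
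\]
Its expectation is at most $\delta^2d/16$. On the other hand, the fixed choice $\theta=\frac34\delta v$ is feasible. Its expected log-return is at least
\[
\frac{\delta^2d}4-\frac{\delta^2d}{16}(1+\delta^2d)\ge\frac{\delta^2d}8.
\]
The regret, averaged over the market, is therefore at least $T\delta^2d/16$, which is the claimed bound.
\end{proof}

\begin{corollary}\label{cor:sep}
For every constant $C$ there is a constant $C'$ such that the following holds for $r_{\min}=1/2$ and $T\ge C'n^2\log n$. To have regret at most $Cn\log T$, a classical algorithm needs $\Omega(n/\log T)$ bits or queries per day on average. A quantum algorithm with Data Input~\ref{input} needs $\Omega(1/\log T)$ queries per day on average.
\end{corollary}
\begin{proof}
For large $C'$, the first term in Theorem~\ref{thm:lower} exceeds $Cn\log T$, which gives the classical claim. A quantum algorithm can be simulated classically by requesting all $d$ signs of a day when that day is first queried. So $q$ quantum queries per day cost at most $dq$ bits per day.
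\end{proof}

For constant $r_{\min}\le1/2$ and constant $\eps$, Theorem~\ref{thm:main} is thus optimal up to polylogarithmic factors at these horizons. Our last result shows that its dependence on $r_{\min}$ cannot be removed.

\begin{theorem}\label{thm:rmin}
Let $r_{\min}=1/n$ with $n$ sufficiently large, and let $n\le R\le T/2$. Suppose that, on every market, a quantum algorithm has regret at most $R$ and makes at most $q$ expected queries on each day. Then $q=\Omega(n^{3/2}/(R\log^{5/2}n))$.
\end{theorem}
\begin{proof}
Put $a=\lceil11\log n\rceil$, $m=\lfloor n/(e^3(a+1))\rfloor$, $\ell=\lceil R/m\rceil$ and $Q=\lfloor\sqrt{n/a}\rfloor$. Divide the first $m\ell\le T$ days into $m$ intervals of length $\ell$. In interval $k$, an independent uniformly random asset $i_k$ has price $1$, and all others have price $1/n$. Afterwards all prices are $1$. Placing weight $1/m$ on each $i_k$ gives a return of at least $1/m$ every day.

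Suppose that $\ell q\le Q/a$, and consider a day in interval $k$. The algorithm gives weight above $a/n$ to at most $n/a$ assets. By Markov's inequality, it makes more than $Q$ queries during the interval with probability at most $1/a$. Fact~\ref{bbbv} shows that $i_k$ is among these assets with probability at most $1/a+2/a+8Q^2/n\le11/a$.

If $i_k$ is not among them, the return is at most $(a+1)/n$. The expected log-return is therefore at most $\log((a+1)/n)+1\le\log(1/m)-2$. The regret is at least $2m\ell>R$, a contradiction. Hence $q>Q/(a\ell)$, which is the claim.
\end{proof}

For $R=\Theta(n\log T)$ and polynomially bounded $T\ge2R$, this is $\sqrt n/\mathrm{polylog}(n)$ queries per day.

\section{Discussion and conclusion}
In bounded oblivious markets, a quantum investor can attain Cover's logarithmic regret with polylogarithmically many price queries per day, while a classical investor needs almost linearly many at long horizons. The exponential gap concerns the cost per day. The total query costs, $\tilde O(T)$ and $\Omega(Tn/\log T)$, are polynomially related. Our regret bound improves on $\sqrt{T\log n}$ once $T$ exceeds about $n^2$, up to logarithmic factors. For shorter horizons the multiplicative update has the better regret bound.

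As in Reference~\cite{LR}, the run time does not include building the price oracles, which takes at least linear time per day if the prices arrive classically. Corollary~\ref{cor:comm} is unaffected by this cost, since it counts only communication and requires no QRAM. Our portfolios may hold all $n$ assets, and we make no claim about transaction costs.

Two questions remain open. The first is whether $\sqrt n\,\mathrm{polylog}(nT)$ queries per day suffice without Assumption~\ref{a1}, which would match Theorem~\ref{thm:rmin}. The second concerns markets that react to the investor's past portfolios, which Reference~\cite{LR} allows. Such a market could learn the measurement errors that we reuse across days, and our proof does not apply to it.

\appendix
\section{Useful inequalities and facts}\label{app}
\begin{fact}[Brascamp--Lieb inequality \cite{BrL,BoL}]\label{BL}
Let $\pi\propto e^G$ on $\Delta$, where $G$ is twice continuously differentiable with negative definite Hessian in the relative interior. Suppose that $(v\cdot\rho)^2\le-\tau\,v^{\top}\nabla^2G(w)v$ for all such $w$ and all $v$ whose entries sum to zero. Then every continuously differentiable $f$ satisfies $\Var_\pi f(w\cdot\rho)\le\tau\,\E_\pi[f'(w\cdot\rho)^2]$.
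\end{fact}

\begin{fact}[Hamiltonian simulation \cite{GSLW,Haah}]\label{ham}
Let $W$ be a unitary whose block with $a$ ancilla qubits in $\ket0$ equals $\mathcal H/B$, for a Hermitian $\mathcal H$. Then $e^{\mathrm i\mathcal H}$ can be implemented to error $\eta$ with $O(B+\log(1/\eta))$ uses of controlled $W$ and its inverse, and $O(a)$ further gates per use. The circuit can be computed in time $\mathrm{poly}(a,B,\log(1/\eta))$.
\end{fact}

\begin{fact}[Log-concave variables \cite{LV7}]\label{tails}
Linear images and independent sums of log-concave random vectors are log-concave. A real log-concave variable $Y$ with standard deviation $\varsigma>0$ has density at most $1/\varsigma$, and $\Pr[|Y-\E Y|>a\varsigma]\le e^{1-a}$ for all $a>0$.
\end{fact}

\begin{fact}[Log-concave sampling \cite{LV7,LV6}]\label{samp}
Let $G:\Delta\to[-B,B]$ be concave, with $B\ge2$. One can sample within total variation distance $\eta$ of the density proportional to $e^G$ using $\mathrm{poly}(n,\log B,\log(1/\eta))$ evaluations of $G$ and arithmetic operations.
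\end{fact}

\begin{fact}[Hybrid argument \cite{BBBV}]\label{bbbv}
Suppose that one of $n$ items is marked, uniformly at random. If a quantum algorithm makes at most $Q$ queries and outputs a set of at most $n/a$ items, then the set contains the marked item with probability at most $2/a+8Q^2/n$.
\end{fact}

\end{document}
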